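# Nested Consistent Sampling When One Packet May Be Missing

Claude

*Autonomous unpublished manuscript*

***Abstract*—In under-determined consistent sampling, the subspaces of minimum noise variance are nested as samples accumulate. One ordered list of reconstruction functions is therefore optimal for every sample size. We ask what is lost if the list must be fixed before it is known whether one designated packet of samples will arrive. We assume equal packet sizes and sampling functions that are linearly independent on the reconstruction space, and we take the worst case over sample sizes and noise covariances. We prove that the best list multiplies the minimum variance by a factor κ with √κ = (2/π²) log ℓ + O(log log(ℓ+2)). Here ℓ is the longest wait, in packets, for the prediction error of the designated packet to halve. The error constant is absolute. Without nesting, the factor is at most 2. For bandlimited signals at the Nyquist rate, it is asymptotic to (4/π⁴) log² M for up to M samples, whereas uniform oversampling keeps it bounded. We also show that any two orderings of K orthonormal sampling functions can be served with a factor O(log² K), and that this order is attained.**

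## I. Introduction

A reconstruction is consistent if it reproduces the observed samples [1]. When the samples do not determine a signal in the reconstruction space, uniqueness is restored by choosing a complement $L$ of the unobserved part of that space [2]. Hirabayashi [3] characterized the complements that minimize the variance due to noise. One of them, the orthogonal complement $V_1$, is optimal for every noise covariance. It is also the minimax choice of [4].

The space $V_1$ grows when samples are appended. Hence a receiver can store one list of reconstruction functions and use as many of them as it has samples. This list depends on which samples arrive. Suppose that one designated sample, or packet of samples, may be missing. Can a single list be nearly optimal in both cases and at all sample sizes?

For one sample size this is an easy common complement problem. Lauzon and Treil [5] characterized the pairs of subspaces that have a common complement in infinite dimension, and Noethen [6] gave quantitative bounds for a fixed finite codimension. Neither work imposes nesting. At the Nyquist rate, a natural nested candidate consists of sinc functions shifted by half a sample. It leads to the matrices $[1/(j-k+1/2)]$, whose smallest singular values tend to zero [7]. That result concerns one particular list. We know of no earlier estimate for the best list.

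In this paper, we determine the least loss over all lists, with its sharp leading constant, for every linearly independent system. A single number $\ell$ governs the answer, whatever the packet size and the conditioning of the system.

The lower bound uses Arveson's distance formula [8] to turn a good list into a matrix with a controlled resolvent. We then apply Faber polynomials, as in convergence estimates for GMRES [9]. The upper bound realizes prescribed prediction errors in a model space, an idea familiar from GMRES theory [10]. It also uses the Helson–Szegő link between angles and weighted norms [11].

Section II formulates the problem and states the main theorem. Sections III and IV prove the lower and upper bounds, and the latter ends with the bandlimited case. Section V treats reordered samples, and Section VI concludes.

## II. Nested Consistent Sampling

Let $V_r$ be a finite-dimensional reconstruction space in a complex Hilbert space. Samples are inner products with sampling functions. For signals in $V_r$, only the projections of these functions onto $V_r$ matter. We replace the functions by their projections and assume that these are linearly independent. We write $P_E$ for the orthogonal projection onto $E$ and $\preceq$ for the semidefinite order. The letter $c$ denotes positive absolute constants.

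Let $E$ be the span of the sampling functions in use. This is the space $V_1$ of [3]. A subspace $L\subset V_r$ is an admissible complement exactly when $P_E|_L:L\to E$ is bijective. Let $J_0[L]$ be the variance of the consistent reconstruction in $L$ under zero-mean additive noise.

**Proposition 1:** [3] For every noise covariance, $J_0[E]\le J_0[L]$.

The reconstruction in $L$ is obtained by applying $(P_E|_L)^{-1}$ to the reconstruction in $E$. The noise in the latter can have any covariance on $E$. Hence, over all nonzero covariances,

$$\sup\frac{J_0[L]}{J_0[E]}=\mu(L,E)^2,\qquad \mu(L,E)=\|(P_E|_L)^{-1}\|. \tag{1}$$

The number $\mu(L,E)$ is the secant of the largest principal angle between $L$ and $E$. We set $\mu=\infty$ if $L$ is not admissible.

Now group the sampling functions into packets of $d$ functions. Regard packet $n$ as an operator $\Psi_n:\mathbf C^d\to V_r$, for $0\le n\le M$. Packet $0$ may be missing. Once $N$ packets have been received, the relevant space is one of

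$$E_N=\operatorname{span}(\Psi_0,\dots,\Psi_{N-1}),\qquad F_N=\operatorname{span}(\Psi_1,\dots,\Psi_N).$$

The receiver knows which case has occurred, but its reconstruction functions were fixed beforehand. They define a *chain* $L_1\subset\dots\subset L_M\subset V_r$ with $\dim L_N=Nd$. The *variance loss* $\kappa$ is defined by

$$\sqrt\kappa=\inf_{\text{chains}}\ \max_{1\le N\le M}\max\{\mu(L_N,E_N),\,\mu(L_N,F_N)\}. \tag{2}$$

If nesting were not required, the loss would be at most $2$. Indeed, the sums of corresponding principal vectors of $E_N$ and $F_N$ span a subspace at angle at most $\pi/4$ from both.

With $F_0=\{0\}$, define the positive definite matrices

$$R_n=\Psi_0^*(I-P_{F_n})\Psi_0\qquad(0\le n\le M).$$

They are nonincreasing, and they measure the error of predicting packet $0$ from the next $n$ packets. They also have a meaning in terms of [3]. If packets $0,\dots,n$ are received and only packet $0$ is noisy, with covariance $Q$, then the minimum variance is $\operatorname{tr}(R_n^{-1}Q)$.

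Let $\ell$ be the least positive integer such that

$$R_{n+\ell}\preceq\tfrac12R_n\quad\text{whenever } 0\le n\le M-\ell. \tag{3}$$

The condition is empty for $\ell=M+1$, so $1\le\ell\le M+1$. Our main result is the following.

**Theorem 1:** For all $d,M\ge1$ and all linearly independent systems $\Psi_0,\dots,\Psi_M$,

$$\Bigl|\sqrt\kappa-\frac{2}{\pi^2}\log\ell\Bigr|\le c\log\log(\ell+2).$$

This follows at once from Theorems 2 and 3 below. In particular, a family of systems has bounded loss if and only if its halving times $\ell$ are bounded.

Placing the designated packet first is no restriction. Suppose it is preceded by packets spanning a space $G$, and project the remaining packets onto $V_r\ominus G$. A chain for the projected system gives one for the original system by adjoining $G$. Conversely, a chain for the original system gives one for the projected system by intersecting with $G^\perp$. Neither operation increases the maximum in (2).

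## III. Unavoidable Variance Loss

We use the following finite-dimensional case of Arveson's formula.

**Proposition 2:** [8] The distance in operator norm from an operator $W$ to the operators leaving every member of a chain $\{L_N\}$ invariant is $\max_N\|(I-P_{L_N})WP_{L_N}\|$.

**Theorem 2:** If a chain satisfies $\mu(L_N,E_N)\le C$ and $\mu(L_N,F_N)\le C$ for $1\le N\le M$, then

$$\ell\le e^{\pi^2(C+1)/2}\log\bigl(10(C+1)^4\bigr).$$

*Proof:* Put $s=\sqrt{1-C^{-2}}$ and $h=1/(C+1)$.

*Step 1: an operator carrying $E_N$ to $F_N$.* Choose a unitary $W$ on $V_r$ with $WE_N=L_N$ for all $N\le M$. Then

$$\|(I-P_{L_N})WP_{L_N}\|=\|(I-P_{E_N})P_{L_N}\|\le s.$$

Proposition 2 gives an operator $T$ preserving every $L_N$ with $\|W-T\|\le s$. Thus $X=W^*T$ satisfies $\|X-I\|\le s<1$ and $XL_N=E_N$. In the same way, there is $Y$ with $\|Y-I\|\le s$ and $YL_N=F_N$. Set $Z=YX^{-1}$, so that

$$ZE_N=F_N\qquad(1\le N\le M). \tag{4}$$

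Let $s'=\operatorname{sech}h$. Since $s'^2-s^2\ge C^{-2}-(C+1)^{-2}\ge2h^3$, we have $s'-s\ge h^3$. Also,

$$\|(zX-Y)-(z-1)I\|\le s(1+|z|).$$

As $(z-Z)^{-1}=X(zX-Y)^{-1}$ and $\|X\|\le2$, it follows that

$$\|(z-Z)^{-1}\|\le\frac{2}{h^3(1+|z|)}\quad\text{if }\ |z-1|\ge s'(1+|z|). \tag{5}$$

*Step 2: a polynomial that is small at $Z$.* Define $z(\zeta)=(\cos\zeta+1)/(\cos\zeta-1)$. The identity $|\cos\zeta+1|+|\cos\zeta-1|=2\cosh\operatorname{Im}\zeta$ gives

$$\frac{|z(\zeta)-1|}{1+|z(\zeta)|}=\operatorname{sech}\operatorname{Im}\zeta .$$

Let $D$ be the image of the strip $|\operatorname{Im}\zeta|<h$ on the Riemann sphere. It is a Möbius image of the interior of an ellipse, and it contains $z(0)=\infty$ and $z(\pi)=0$. Its boundary $\Gamma$ is an analytic Jordan curve, traced once by $z(t+ih)$ for $0\le t\le2\pi$.

The bound (5) holds on $D\cup\Gamma$. Thus $\Gamma$ encloses the spectrum of $Z$ but does not enclose $0$. Since $dz/z=-2\,d\zeta/\sin\zeta$ and $|\sin(t+ih)|\ge h$,

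$$\frac1{2\pi}\int_\Gamma\frac{|dz|}{|z|}\le\frac2h. \tag{6}$$

Let $\Phi$ map $D$ conformally onto the exterior of the unit disk, fixing $\infty$. The function $1/\Phi(z(\zeta))$ maps the strip into the disk and vanishes at $\zeta=0$. The function $\tanh(\pi\zeta/4h)$ maps the strip conformally onto the disk. By the Schwarz lemma,

$$|\Phi(0)|\ge\coth\frac{\pi^2}{4h}\ge\exp\bigl(2e^{-\pi^2/(2h)}\bigr). \tag{7}$$

Let $p_k$ be the polynomial part of $\Phi^k$ at infinity. Then $\Phi^k-p_k$ is analytic in $D$ and vanishes at infinity. Cauchy's theorem gives

$$p_k(Z)=\frac1{2\pi i}\oint_\Gamma\Phi(z)^k(z-Z)^{-1}dz,\qquad p_k(0)=\Phi(0)^k+\frac1{2\pi i}\oint_\Gamma\Phi(z)^k\frac{dz}z .$$

By (5) and (6), we have $\|p_k(Z)\|\le4h^{-4}$ and $|p_k(0)|\ge|\Phi(0)|^k-2/h$. Take

$$k=\bigl\lfloor e^{\pi^2/(2h)}\log(10h^{-4})\bigr\rfloor .$$

Then (7) gives $|\Phi(0)|^k\ge10h^{-4}$. Hence the polynomial $p=p_k/p_k(0)$ has degree $k$ and satisfies $p(0)=1$ and $\|p(Z)\|\le1/2$.

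*Step 3: the prediction error.* Let $n+k\le M$ and $a\in\mathbf C^d$. Put $f=(I-P_{F_n})\Psi_0a\in E_{n+1}$. By (4) and the inclusions $F_N\subset E_{N+1}$, we have $Z^jf\in F_{n+j}$ for $1\le j\le k$. Therefore $p(Z)f\in\Psi_0a+F_{n+k}$, and

$$a^*R_{n+k}a\le\|p(Z)f\|^2\le\tfrac14\,a^*R_na .$$

Thus $\ell\le k$. ∎

## IV. Minimum Loss Consistent Sampling

**Theorem 3:** Under the assumptions of Theorem 1,

$$\sqrt\kappa\le\frac2{\pi^2}\log\ell+c\log\log(\ell+2).$$

We first construct a chain when $R_n$ decreases by a definite factor at every step. A small perturbation will reduce the general case to this one.

Choose block Gram–Schmidt coordinates $x=(x_0,\dots,x_M)\in(\mathbf C^d)^{M+1}$ on $E_{M+1}$, so that $E_N$ consists of the first $N$ blocks. Consider the linear map $E_{M+1}\to\mathbf C^d$ that sends $\Psi_0a$ to $a$ and annihilates the other packets. It has the form $x\mapsto\sum_n v_nx_n$ with $d\times d$ matrices $v_n$, and

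$$F_N=\Bigl\{x\in E_{N+1}:\sum_{n\le N}v_nx_n=0\Bigr\},\qquad t_N:=\sum_{n\le N}v_nv_n^*=R_N^{-1}. \tag{8}$$

The last equality holds because $a^*R_Na$ is the least squared norm of a preimage of $a$ in $E_{N+1}$. Conversely, every sequence $\{v_n\}$ with $v_0$ invertible arises from a system of packets.

The matrices $R_n$ determine each $v_nv_n^*$, and hence each $v_n$ up to a unitary factor on the right. Consequently, *the matrices $R_n$ determine the two chains $\{E_N\}$ and $\{F_N\}$ up to a common unitary map.*

Let $H_\pm^2$ be the Hardy spaces of the right and left half-planes. We regard them as orthogonal subspaces of $L^2(i\mathbf R,|dz|/2\pi)$, with projections $P_\pm$. For $0<\epsilon\le\lambda\le1$, put

$$m_\lambda(z)=\frac{z+\lambda}{\sqrt{(z+1)(z+\epsilon)}}.$$

Both $m_\lambda$ and $1/m_\lambda$ are bounded and analytic in the right half-plane.

**Lemma 1:** $\ \|m_\lambda P_-m_\lambda^{-1}\|\le\dfrac2{\pi^2}\log\dfrac1\epsilon+8$.

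*Proof:* Replacing $m_\lambda$ by the even function $\omega(x)=|m_\lambda(ix)|$ does not change the norm. The kernel of $\omega P_-\omega^{-1}-P_-$ has modulus

$$\frac{|\omega(x)/\omega(y)-1|}{2\pi|x-y|}.$$

Put $\chi(u)=\log\omega(e^u)$ and $\sigma_a=e^{2u}/(e^{2u}+a^2)$. Then $\chi'=\sigma_\lambda-(\sigma_1+\sigma_\epsilon)/2$ and $\sigma_1\le\sigma_\lambda\le\sigma_\epsilon$. Hence

$$\tfrac12+\chi'\ge\tfrac12(\sigma_\lambda+1-\sigma_\epsilon),\qquad \tfrac12-\chi'\ge\tfrac12(1-\sigma_\lambda+\sigma_1). \tag{9}$$

In particular, $|\chi'|\le1/2$. The first expression in (9) is at least $1/4$ outside $I_1=[\log\epsilon,\log\lambda]$. The second is at least $1/4$ outside $I_2=[\log\lambda,0]$.

Add the contributions of the two signs of $xy$, and make the unitary substitution $|x|=e^u$, $|y|=e^v$. With $r=|u-v|$, the norm of $\omega P_-\omega^{-1}-P_-$ is at most that of the kernel

$$\frac1\pi\,\frac{|e^{\chi(u)-\chi(v)}-1|\,e^{-r/2}}{1-e^{-2r}}\le\frac1\pi\Bigl(e^{\chi(u)-\chi(v)-r/2}+2e^{-r/2}\Bigr).$$

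For this inequality, write $(1-e^{-2r})^{-1}=1+(e^{2r}-1)^{-1}$ and use $|e^{\chi(u)-\chi(v)}-1|\le e^{r/2}-1$.

Let $\phi_j(u)=\exp(-\operatorname{dist}(u,I_j)/4)$. For $u<v$, the first bound in (9) gives

$$e^{\chi(u)-\chi(v)-r/2}\le e^{-|[u,v]\setminus I_1|/4}\le e^{-r/4}+\phi_1(u)\phi_1(v).$$

For $u>v$, the same estimate holds with $\phi_2$.

The change of variable $u\mapsto\int_{-\infty}^u\phi_1^2$ identifies the kernel $\phi_1(u)\phi_1(v)1_{u<v}$ with a Volterra operator on an interval of length $\int\phi_1^2=|I_1|+4$. Its norm is therefore $(2/\pi)(|I_1|+4)$. The same argument applies to $\phi_2$. The convolution kernels $2e^{-r/2}$ and $e^{-r/4}$ each have norm $8$. Since $|I_1|+|I_2|=\log(1/\epsilon)$, the total is at most

$$1+\frac{16}\pi+\frac2{\pi^2}\Bigl(\log\frac1\epsilon+8\Bigr)\le\frac2{\pi^2}\log\frac1\epsilon+8. \qquad ∎$$

**Lemma 2:** If $\gamma>0$ and $R_n\preceq e^{-4\gamma}R_{n-1}$ for $1\le n\le M$, then some chain attains a value at most $\frac2{\pi^2}\log\coth\gamma+8$ in (2).

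*Proof:* Put $\epsilon=\tanh\gamma$. After a change of basis in packet $0$, we may assume $R_0=I$. We realize the matrices $R_n$ in the $\mathbf C^d$-valued space $H_+^2$, using Blaschke–Potapov products.

For a positive definite matrix $\lambda$, let $b_\lambda(z)=(z-\lambda)(z+\lambda)^{-1}$. This function is unitary on $i\mathbf R$. Starting from $B_0=I$, define

$$\rho_n=\bigl(B_{n-1}(1)^{-1}R_nB_{n-1}(1)^{-*}\bigr)^{1/2},\qquad \lambda_n=(I-\rho_n)(I+\rho_n)^{-1},\qquad B_n=B_{n-1}b_{\lambda_n}.$$

By induction, $0\prec\rho_n\preceq e^{-2\gamma}I$, $\ b_{\lambda_n}(1)=\rho_n$, and $B_n(1)B_n(1)^*=R_n$. In particular, $\epsilon I\preceq\lambda_n\preceq I$.

Take the model packets

$$\Psi_0a=\frac{\sqrt2\,a}{z+1},\qquad \Psi_na=B_{n-1}(z)(z+\lambda_n)^{-1}a\quad(n\ge1).$$

For these, $F_n=H_+^2\ominus B_nH_+^2$. The projection of $\Psi_0a$ onto $B_nH_+^2$ is $\sqrt2\,B_n(z)B_n(1)^*a/(z+1)$, whose squared norm is $a^*R_na$. Thus the model is linearly independent and has the prescribed matrices $R_n$. It suffices to find a chain for the model.

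The function $b_I$ is scalar. Both $\Psi_0\mathbf C^d$ and $F_{N-1}$ are orthogonal to $B_{N-1}b_IH_+^2$. Comparing dimensions gives

$$E_N=H_+^2\ominus B_{N-1}b_IH_+^2\subset B_{N-1}b_IH_-^2 .$$

We choose the chain

$$L_N=\sqrt{\frac{z+1}{z+\epsilon}}\;E_N\subset H_+^2 . \tag{10}$$

Let $G=H_+^2\ominus B_{N-1}b_\lambda H_+^2$. This is $E_N$ for $\lambda=I$ and $F_N$ for $\lambda=\lambda_N$. For $f\in L_N$, put $g=(B_{N-1}b_\lambda)^{-1}f$. Then $\|g\|=\|f\|$ and $\|P_-g\|=\|P_Gf\|$. Moreover,

$$g\in m_\lambda\,(z-1)(z-\lambda)^{-1}H_-^2\subset m_\lambda H_-^2 ,$$

where $m_\lambda$ now has a matrix parameter. Since $m_\lambda^{-1}P_+g\in H_+^2$, we obtain

$$g=m_\lambda P_-m_\lambda^{-1}(P_-g).$$

Diagonalize $\lambda$ by a constant unitary matrix and apply Lemma 1. This gives

$$\|f\|\le\Bigl(\frac2{\pi^2}\log\frac1\epsilon+8\Bigr)\|P_Gf\| .$$

Finally, project the chain (10) onto $E_{M+1}$. This keeps every $P_Gf$ unchanged and does not increase $\|f\|$. It therefore preserves the dimensions, the nesting and the bound. ∎

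*Proof of Theorem 3:* Let $\gamma>0$ and $q=e^{4\gamma}$. In the coordinates (8), put

$$t_n'=q^nt_n,\qquad A_0=t_0,\qquad A_n=t_n'-t_{n-1}'\quad(n\ge1).$$

Each $A_n$ is positive definite, and $A_n\succeq q^nv_nv_n^*$. Take a polar decomposition $A_n^{-1/2}v_n=S_nu_n$ with $u_n$ unitary. Then $0\preceq S_n\preceq q^{-n/2}I$. The matrices $v_n'=A_n^{1/2}u_n$ satisfy $v_n'v_n'^*=A_n$ and

$$v_nv_n'^*=A_n^{1/2}S_nA_n^{1/2}\succeq q^{n/2}A_n^{1/2}S_n^2A_n^{1/2}=q^{n/2}v_nv_n^* . \tag{11}$$

Through (8), they define a system with the same spaces $E_N$, new spaces $F_N'$, and $R_n'=q^{-n}R_n$. Lemma 2 applies to this system. It gives a chain with

$$\mu(L_N,E_N),\ \mu(L_N,F_N')\le C':=\frac2{\pi^2}\log\coth\gamma+8 .$$

We next compare $F_N'$ with $F_N$. By (11),

$$\begin{aligned}
\sum_{n\le N}(v_n-q^{-N/2}v_n')(v_n-q^{-N/2}v_n')^*
&\preceq2\sum_{n\le N}\bigl(1-q^{-(N-n)/2}\bigr)v_nv_n^*\\
&\preceq4\gamma\sum_{n\le N}(N-n)v_nv_n^*\\
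&=4\gamma\sum_{j<N}t_j\ \preceq\ 8\gamma\ell\,t_N .
\end{aligned}$$

The last step uses (3), which gives $t_j\preceq2^{-\lfloor(N-j)/\ell\rfloor}t_N$.

The space $E_{N+1}\ominus F_N$ consists of the vectors $(v_n^*a)_{n\le N}$, of squared norm $a^*t_Na$. The space $E_{N+1}\ominus F_N'$ has the same description with $v_n'$, and both have dimension $d$. Hence

$$\|P_{F_N}-P_{F_N'}\|\le\eta:=\sqrt{8\gamma\ell},\qquad \frac1{\mu(L_N,F_N)}\ge\frac1{C'}-\eta .$$

Choose $1/\gamma=c_1\ell\log^4(\ell+2)$. If the absolute constant $c_1$ is large enough, then $C'^2\eta\le1/2$ for every $\ell\ge1$. It follows that

$$\sqrt\kappa\le\frac{C'}{1-C'\eta}\le C'+1\le\frac2{\pi^2}\log\ell+c\log\log(\ell+2). \qquad ∎$$

Let us apply Theorem 1 to signals bandlimited to $(-\Omega,\Omega)$, as in the example of [3]. Take $d=1$ and point samples at $(1-\beta)n\pi/\Omega$ for $0\le n\le M$, where $0\le\beta<1$. Let $V_r$ contain the corresponding sinc functions, and write $\kappa(M,\beta)$ for the loss.

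**Corollary 1:** At the Nyquist rate,

$$\kappa(M,0)\sim\frac4{\pi^4}\log^2M\qquad(M\to\infty).$$

For $0<\beta<1$, the loss is bounded in $M$, and

$$\sup_M\kappa(M,\beta)\sim\frac{16}{\pi^4}\log^2\frac1\beta\qquad(\beta\to0).$$

*Proof:* For $\beta=0$, the sampling functions are orthogonal. Thus $R_n$ is constant and $\ell=M+1$.

Let $\beta>0$ and $\varrho=\cos(\pi\beta/2)$. Up to a factor independent of $n$, the number $R_n$ is the minimum of

$$\int_{|\theta|<(1-\beta)\pi}|p(e^{i\theta})|^2\,d\theta$$

over polynomials of degree at most $n$ with $p(0)=1$. If $T_k$ is the Chebyshev polynomial, then

$$z^{k/2}\,T_k\Bigl(\frac{z^{1/2}-z^{-1/2}}{2i\varrho}\Bigr)$$

is a polynomial of degree $k$. It is bounded by $1$ on this arc and has modulus $\varrho^{-k}/2$ at $0$. Hence $R_{n+k}\le4\varrho^{2k}R_n$, so $\ell=O(\beta^{-2})$ uniformly in $M$.

As $M$ grows, $\ell$ is nondecreasing, so it is eventually equal to some $\ell_\infty$. Rosenblatt's theorem for an arc [12] states that $R_n^{1/(2n)}\to\varrho$. With (3), this forces $\varrho^{2\ell_\infty}\le1/2$. Thus $\ell_\infty$ has exact order $\beta^{-2}$ as $\beta\to0$, and Theorem 1 applies. ∎

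## V. Reordered Consistent Sampling

For orthonormal sampling functions, an arbitrary rearrangement has no larger order of loss than one missing sample. Let $\psi_1,\dots,\psi_K\in V_r$ be orthonormal, and let $\tau$ be a permutation. In this section,

$$E_N=\operatorname{span}(\psi_1,\dots,\psi_N),\qquad F_N=\operatorname{span}(\psi_{\tau(1)},\dots,\psi_{\tau(N)}).$$

**Theorem 4:** For every $\tau$, there is a chain with

$$\mu(L_N,E_N),\ \mu(L_N,F_N)\le c\log(K+1)\qquad(1\le N\le K).$$

For the cyclic shift, no chain has a bound smaller than $(2/\pi^2-o(1))\log K$.

*Proof:* The second statement follows from Theorem 2 with $d=1$ and $\ell=K$.

For the first, define $U\psi_j=\psi_{\tau(j)}$ on the span of the $\psi_j$. Write $U=e^{i\Theta}$, with the spectrum of $\Theta$ in $(-\pi,\pi]$, and set

$$L_N=e^{i\Theta/2}E_N,\qquad G(\zeta)=P_{E_N}e^{i\zeta\Theta}|_{E_N}.$$

Since $F_N=UE_N$ and $G(-1/2)=G(1/2)^*$, both values of $\mu$ equal $\|G(1/2)^{-1}\|$.

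We first bound $G(\zeta)^{-1}$ crudely on the disk $|\zeta-1/2|\le1/4$. The matrix $G$ is block diagonal over the cycles of $\tau$. Label a cycle of length $n$ by $\mathbf Z_n$, and put $x_j=e^{2\pi ij/n}$ and $y_k=e^{2\pi i(k+\zeta)/n}$. On this cycle,

$$(e^{i\zeta\Theta})_{jk}=\frac1n\sum_{m=m_0}^{m_0+n-1}\Bigl(\frac{y_k}{x_j}\Bigr)^m=\frac{1-e^{2\pi i\zeta}}n\Bigl(\frac{y_k}{x_j}\Bigr)^{m_0}\frac{x_j}{x_j-y_k},$$

where $m_0=\lfloor-n/2\rfloor+1$.

Each block of $G$ is thus a Cauchy matrix $[1/(x_j-y_k)]_{j,k\in S}$, multiplied by diagonal matrices whose inverses have norm $O(n)$. By Cauchy's formula, the entries of the inverse of this Cauchy matrix have modulus

$$\frac{|x_j-y_j||x_k-y_k|}{|x_j-y_k|}\prod_{l\in S\setminus\{j\}}\frac{|x_j-y_l|}{|x_j-x_l|}\prod_{l\in S\setminus\{k\}}\frac{|x_l-y_k|}{|y_l-y_k|}.$$

On the disk, $|x_l-y_l|=O(1/n)$ and $1/|x_j-y_k|=O(n)$. Each factor of the first product is at most $1+c/\operatorname{dist}(j-l,n\mathbf Z)$, and the second product is bounded in the same way. Therefore $G^{-1}$ is analytic on the disk, and $\|G(\zeta)^{-1}\|\le(K+1)^c$ there.

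Now let $\eta=1/(16\log(K+1))$. If $\operatorname{Re}\zeta=1/2-\eta$ and $|\operatorname{Im}\zeta|\le1/8$, then

$$\operatorname{Re}e^{i\zeta\Theta}\succeq e^{-\pi/8}\sin(\pi\eta)\,I\succeq\eta I .$$

Hence $\|G(\zeta)^{-1}\|\le1/\eta$ on this segment.

Consider the right half-disk of radius $1/8$ centered at $1/2-\eta$. Its circular arc has harmonic measure $(4/\pi)\arctan8\eta\le11\eta$ at the point $1/2$. Since $\log\|G^{-1}\|$ is subharmonic,

$$\|G(1/2)^{-1}\|\le\eta^{-1}(K+1)^{11c\eta}=O(\log(K+1)). \qquad ∎$$

## VI. Conclusion

We studied one ordered list of reconstruction functions that must serve whether or not a designated packet arrives. For linearly independent systems with equal packet sizes, the least worst-case variance loss is $(4/\pi^4+o(1))\log^2\ell$ as the halving time $\ell$ grows. It stays bounded exactly when $\ell$ does. Any growth is due to nesting alone, since each sample size taken separately costs at most a factor of two. For two orderings of $K$ orthonormal functions, the worst loss has exact order $\log^2K$.

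These results concern two scenarios and the least favorable noise covariance. We have not determined the loss for two unrelated non-orthogonal sequences, or for three or more scenarios.

## References

[1] M. Unser and A. Aldroubi, "A general sampling theory for nonideal acquisition devices," IEEE Trans. Signal Processing, vol.42, pp.2915–2925, 1994.

[2] A. Hirabayashi and M. Unser, "Consistent sampling and signal reconstruction," IEEE Trans. Signal Processing, vol.55, pp.4104–4115, 2007.

[3] A. Hirabayashi, "Consistent sampling and reconstruction of signals in noisy under-determined case."

[4] T.G. Dvorkind and Y.C. Eldar, "Robust and consistent sampling," IEEE Signal Processing Letters, vol.16, pp.739–742, 2009.

[5] M. Lauzon and S. Treil, "Common complements of two subspaces of a Hilbert space," J. Functional Analysis, vol.212, pp.500–512, 2004.

[6] F. Noethen, "Well-separating common complements of a sequence of subspaces of the same codimension in a Hilbert space are generic," arXiv:1906.08514, 2019.

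[7] E.E. Tyrtyshnikov, "Singular values of Cauchy–Toeplitz matrices," Linear Algebra Appl., vol.161, pp.99–116, 1992.

[8] W. Arveson, "Interpolation problems in nest algebras," J. Functional Analysis, vol.20, pp.208–233, 1975.

[9] B. Beckermann, "Image numérique, GMRES et polynômes de Faber," C. R. Math. Acad. Sci. Paris, vol.340, pp.855–860, 2005.

[10] A. Greenbaum, V. Pták, and Z. Strakoš, "Any nonincreasing convergence curve is possible for GMRES," SIAM J. Matrix Anal. Appl., vol.17, pp.465–469, 1996.

[11] H. Helson and G. Szegő, "A problem in prediction theory," Ann. Mat. Pura Appl., vol.51, pp.107–138, 1960.

[12] M. Rosenblatt, "Some purely deterministic processes," J. Math. Mech., vol.6, pp.801–810, 1957. See also N.M. Babayan, M.S. Ginovyan, and M.S. Taqqu, arXiv:2006.00430, Theorem 3.1.
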